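\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\S{\mathbb S}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator*{\Argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\CAT}{\textup{CAT}}
\newcommand{\tends}{\rightsquigarrow}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Curvature and chaos for products of firmly vicinal mappings]
{Curvature and chaos for products of firmly vicinal mappings
in geodesic spaces with curvature bounded above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
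\begin{abstract}
Let $X$ be a complete $\CAT(1)$ space in which all distances are less than
$\pi/2$. We prove that if the least upper curvature bound $K$ of $X$ is
finite, then $X$ contains copies of discs of constant curvature $K$ and radii
$r_n\to 0$, up to an error $o(r_n^3)$ in the distances. We deduce that, unless
$X$ is an Hadamard space, every continuous self-mapping of an interval is
approximated, on a suitable geodesic segment, by a product of metric
projections onto three segments and two balls. This yields several
characterizations of Hadamard spaces among such spaces. We also find, in small
balls of infinite dimensional Hilbert spheres, three metric projections whose
product has no approximate fixed points.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

In this paper, we prove a dichotomy for complete $\CAT(1)$ spaces which are
admissible, i.e., in which all distances are less than $\pi/2$. Either the
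space is an Hadamard space, and then all products of metric projections are
nonexpansive, or these products approximate every continuous dynamical system
on an interval. We derive this from a structure theorem, which says that the
least upper curvature bound of the space, when finite, is always realized by
small discs of constant curvature. Neither result requires smoothness, local
compactness, or extendability of geodesics.

The question comes from convex optimization. In an Hadamard space, i.e., a
complete $\CAT(0)$ space, metric projections and, more generally, the classical
resolvents of convex functions are nonexpansive; see~\cite{Bacak}. Since
nonexpansiveness is preserved by composition, one fixed point theory covers a
single resolvent and the products which occur in splitting methods.

On a sphere, metric projections are not nonexpansive. For a proper lower
semicontinuous convex function $f$ on an admissible complete $\CAT(1)$ space
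$X$, Kimura and Kohsaka~\cite{KK} introduced the resolvent
\begin{align}\label{eq:resolvent}
 R_fx=\Argmin_{y\in X}\bigl\{f(y)+\tan d(y,x)\sin d(y,x)\bigr\}.
\end{align}
Kohsaka~\cite{Kohsaka} turned an inequality satisfied by $R_f$ into the
definition of a firmly vicinal mapping. He showed that such a mapping has a
fixed point if the diameter of $X$ is less than $\pi/2$ and that its iterates
are $\Delta$-convergent whenever it has a fixed point; see
\cite[Corollary~4.3 and Theorem~4.5]{Kohsaka}. Thus a single resolvent behaves
as it does in an Hadamard space. Convergence theorems are also available for
products of projections onto sets with a common point; see, for
instance,~\cite{BLL,LL}.

This leaves two questions. In which spaces is a substitute for
nonexpansiveness really needed? How much of the theory survives for products
whose factors have no common fixed point? It is natural to test both questions
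on metric projections, since these are the resolvents of indicator functions
whichever strictly increasing function of the distance is used as the penalty
in~\eqref{eq:resolvent}.

For Riemannian manifolds, the first question was answered by Krist\'aly and
Repov\v{s}~\cite{KR}. They showed that nonpositive sectional curvature is
equivalent to the nonexpansiveness of projections onto small convex sets, and
also to the property that the fixed points of a product of two such projections
are best approximation points. Kell~\cite{Kell} studied nonexpansive
projections in geodesic spaces and obtained a characterization of $\CAT(0)$
spaces which involves Busemann convexity. Su, Sun, and Wang~\cite{SSW} related
curvature bounds of Alexandrov spaces to comparison versions of the Pythagorean
theorem. Concerning the second question, Lytchak and Petrunin~\cite{LP} showed
that a cyclic product of projections in an Hadamard space need not be
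asymptotically regular. Such a product is still nonexpansive and hence has zero
topological entropy on each compact invariant set.

In a general $\CAT(1)$ space, there is no curvature tensor from which a
positively curved plane could be chosen. The failure of the $\CAT(0)$
inequality only provides some triangle, which may be extremely narrow and may
violate the inequality by very little. Our main geometric result removes this
difficulty. Let $X$ be an admissible complete $\CAT(1)$ space and suppose that
there is a least real number $K$ for which $X$ is a $\CAT(K)$ space. We show
that, for each $\varepsilon>0$, some disc of radius $r<\varepsilon$ in the model
plane $(M_K,\rho_K)$ admits a mapping $F$ into $X$ such that
\begin{align*}
 \rho_K(u,v)-\varepsilon r^3\leq d(Fu,Fv)\leq \rho_K(u,v).
\end{align*}
Curvature affects the distances in such a disc at the order $r^3$. The error is
therefore small enough to let us transfer computations from the sphere to $X$
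when $K>0$.

The remaining sections are arranged in the following way.
Section~\ref{sec:pre} collects the known results on which we rely. The
structure theorem is proved in Section~\ref{sec:disc}; see
Theorem~\ref{thm:disc}. In Section~\ref{sec:products}, we prove the dichotomy
and extend the characterizations of Krist\'aly and Repov\v{s} to all admissible
complete $\CAT(1)$ spaces; see Theorems~\ref{thm:universal}
and~\ref{thm:char}. In particular, if such a space is not an Hadamard space,
then no metric compatible with its topology makes all its metric projections
nonexpansive. In Section~\ref{sec:afp}, we show that the fixed point theorem
of~\cite{Kohsaka} fails, even in approximate form, for products of three
projections in infinite dimensional Hilbert spheres; see
Theorem~\ref{thm:afp}. Section~\ref{sec:kappa} contains two corollaries for
$\CAT(\kappa)$ spaces with $\kappa>0$.

\section{Preliminaries}\label{sec:pre}

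Our general reference is~\cite{BH}. For $\kappa\in\R$, we write
$(M_\kappa,\rho_\kappa)$ for the complete simply connected surface of constant
curvature $\kappa$. Thus $M_1$ is the unit sphere $\S^2$ of $\R^3$. The closed
ball with center $p$ and radius $r$ is written $S_r[p]$, and the Alexandrov
angle at $x$ between $[x,y]$ and $[x,z]$ is written $\angle_x(y,z)$.
Comparison triangles are understood to be filled.

Alexandrov angles satisfy the triangle inequality. In a $\CAT(\kappa)$ space,
each angle of a triangle is at most the corresponding angle of its comparison
triangle in $M_\kappa$. Equivalently, $d(y,z)$ is at least the third side of
the triangle in $M_\kappa$ with two sides $d(x,y)$ and $d(x,z)$ enclosing the
angle $\angle_x(y,z)$; see \cite[Proposition~II.1.7]{BH}. We call the latter
fact the hinge comparison.

Let $X$ be an admissible $\CAT(1)$ space. Any two points $x,y\in X$ are joined
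by a unique geodesic segment $[x,y]$, which depends continuously on $x$ and
$y$, and all balls are convex; see \cite[Proposition~II.1.4]{BH}. For
$t\in[0,1]$, let $(1-t)x\oplus ty$ be the point of $[x,y]$ at distance
$td(x,y)$ from $x$. If $l=d(x,y)>0$, then the $\CAT(1)$ inequality gives
\begin{align}\label{eq:cos}
 \cos d\bigl((1-t)x\oplus ty,z\bigr)
 \geq \frac{\sin (1-t)l}{\sin l}\cos d(x,z)+\frac{\sin tl}{\sin l}\cos d(y,z)
\end{align}
for all $z\in X$, and equality holds in $\S^2$. In particular,
$\cos d(\,\cdot\,,z)$ is concave along geodesics.

We define the least upper curvature bound of $X$ by
\begin{align*}
 K(X)=\inf\{\kappa\in\R : X \text{ is a } \CAT(\kappa) \text{ space}\}
 \in[-\infty,1].
\end{align*}
By \cite[Theorem~II.1.12]{BH}, for a real number $\kappa$, the space $X$ is a
$\CAT(\kappa)$ space if and only if $\kappa\geq K(X)$.

We need two classical theorems.

\begin{theorem}[Alexandrov]\label{thm:alexandrov}
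 Let $X$ be an admissible $\CAT(1)$ space, $\kappa\leq 1$, and $\eta>0$.
 Suppose that, for each triangle in $X$ with distinct vertices and sides at
 most $\eta$, the sum of its angles is at most the sum of the angles of its
 comparison triangle in $M_\kappa$. Then $X$ is a $\CAT(\kappa)$ space.
\end{theorem}

Indeed, the hypothesis says that small balls are $R_\kappa$ domains in
Alexandrov's original sense. They are $\CAT(\kappa)$ spaces by his angle
comparison theorem; see~\cite{Alexandrov,ABN}. Since geodesics in $X$ are
unique and vary continuously, \cite[Proposition~II.4.9]{BH} gives the global
conclusion.

\begin{theorem}[Reshetnyak~\cite{Reshetnyak}; see also~\cite{AKP}]
\label{thm:reshetnyak}
 Let $\Delta$ be a triangle in a complete $\CAT(\kappa)$ space $X$, with
 perimeter less than $2\pi/\sqrt{\kappa}$ if $\kappa>0$. Then there exists a
 nonexpansive mapping of its comparison triangle in $M_\kappa$ into $X$ which
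 takes each side isometrically onto the corresponding side of $\Delta$.
\end{theorem}

Now let $X$ be an admissible complete $\CAT(1)$ space. Given $T\colon X\to X$,
put $C_z=\cos d(Tz,z)$. Following~\cite{Kohsaka}, we call $T$ firmly vicinal if
\begin{align*}
 &\bigl(C_x^2(1+C_y^2)C_y+C_y^2(1+C_x^2)C_x\bigr)\cos d(Tx,Ty)\\
 &\quad\geq C_x^2(1+C_y^2)\cos d(Tx,y)+C_y^2(1+C_x^2)\cos d(Ty,x)
\end{align*}
for all $x,y\in X$. When $Ty=y$, this reduces to
\begin{align}\label{eq:pythagoras}
 \cos d(Tx,x)\cos d(Tx,y)\geq\cos d(x,y).
\end{align}
The metric projection $P_C$ onto a nonempty closed convex subset $C$ of $X$ is
the resolvent~\eqref{eq:resolvent} of the indicator function of $C$. It is well
defined and firmly vicinal by \cite[Theorems~4.2 and~4.6]{KK}.

The following estimate comes from the standard passage to the Euclidean cone;
see~\cite{ET} for other uses of this device in fixed point theory.

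\begin{lemma}\label{lem:lipschitz}
 Let $C$ be a nonempty closed convex subset of an admissible complete $\CAT(1)$
 space $X$ and put $P=P_C$. Then, for all $x,y\in X$,
 \begin{align}\label{eq:lipschitz}
  \sqrt{\cos d(Px,x)\cos d(Py,y)}\,\sin\frac{d(Px,Py)}{2}
  \leq\sin\frac{d(x,y)}{2}.
 \end{align}
 In particular, $P$ is continuous, and it is Lipschitzian if the diameter of
 $X$ is less than $\pi/2$.
\end{lemma}

\begin{proof}
 The Euclidean cone over $X$ is an Hadamard space
 \cite[Theorem~II.3.14]{BH}, and the cone over $C$ is a closed convex subset of
 it. The squared distance between two points $\lambda p$ and $\mu q$ of the
 cone is
 \begin{align*}
  \lambda^2+\mu^2-2\lambda\mu\cos d(p,q)
  =(\lambda-\mu)^2+4\lambda\mu\sin^2\frac{d(p,q)}{2}.
 \end{align*}
 Hence the point of the cone over $C$ nearest to $1x$ is $(\cos d(Px,x))Px$.
 Since metric projections in Hadamard spaces are nonexpansive, we
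 obtain~\eqref{eq:lipschitz}.
\end{proof}

\begin{theorem}[Lin and Sternfeld~\cite{LS}]\label{thm:LS}
 Let $B$ be a noncompact closed convex subset of a Banach space. Then there
 exists a Lipschitzian mapping $g\colon B\to B$ such that
 $\inf_{v\in B}\norm{g(v)-v}>0$.
\end{theorem}

\section{Model discs in geodesic spaces}\label{sec:disc}

In this section, $X$ is an admissible complete $\CAT(1)$ space such that
$K=K(X)$ is finite. Our task is to find a small triangle which is almost
extremal for the $\CAT(K)$ inequality and is not narrow. We use Alexandrov's
method of subdividing triangles and adding their angles, together with an
estimate of the area lost in each subdivision.

Fix $\varepsilon_0\in(0,1)$ such that $\abs{K}\varepsilon_0^2\leq 1/10$ and the
following hold in $M_K$ whenever $0<D\leq\varepsilon_0$.
\begin{itemize}
 \item A circular sector of radius at most $D$ and angle $\omega$ has area at
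  most $\omega D^2$ and arc length at most $2\omega D$.
 \item If a longest side of a triangle has length $D$ and the opposite vertex
  is at distance at least $D/20$ from this side, then the triangle contains a
  closed disc of radius $D/100$.
\end{itemize}
The second property holds for small $\varepsilon_0$ by rescaling and
compactness, since a Euclidean triangle of this kind has inradius at least
$D/60$.

All triangles in this section have sides at most $\varepsilon_0$. For a
triangle $\Delta$ in $X$, let $D(\Delta)$ be the length of its longest side and
$A(\Delta)$ the area of its comparison triangle $\bar\Delta$ in $M_K$. Note
that $A(\Delta)\leq\pi D(\Delta)^2$. If the vertices are distinct, let
$\Sigma(\Delta)$ be the sum of the angles of $\Delta$, and let
$\delta(\Delta)\geq 0$ be the amount by which the sum of the angles of
$\bar\Delta$ exceeds $\Sigma(\Delta)$. The Gauss--Bonnet formula gives
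\begin{align}\label{eq:GB}
 \Sigma(\Delta)=\pi+KA(\Delta)-\delta(\Delta).
\end{align}
If two vertices coincide, we put $\delta(\Delta)=0$. Thus
$A(\Delta)=\delta(\Delta)=0$ whenever the vertices lie on one segment.

\begin{lemma}\label{lem:bisect}
 Let $\Delta$ be a triangle with vertices $x,y,z$, let $w$ be the midpoint of
 $[y,z]$, and let $\Delta_1$ and $\Delta_2$ be the triangles with vertices
 $x,y,w$ and $x,w,z$, respectively. Put $D=D(\Delta)$. Then
 $D(\Delta_i)\leq D$ for $i=1,2$, and
 \begin{gather}
  0\leq A(\Delta)-A(\Delta_1)-A(\Delta_2)\leq D^2\delta(\Delta),
  \label{eq:area}\\
  \delta(\Delta_1)+\delta(\Delta_2)\leq(1+\abs{K}D^2)\delta(\Delta).
  \label{eq:defect}
 \end{gather}
\end{lemma}

\begin{proof}
 The first assertion follows from the convexity of balls. If $x,y,z$ lie on one
 segment, then all terms in~\eqref{eq:area} and~\eqref{eq:defect} vanish. We
 may thus assume that $\bar\Delta$ is nondegenerate, and then $x,y,z,w$ are
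 distinct.

 Let $\alpha,\beta,\gamma$ be the angles of $\bar\Delta$ at
 $\bar x,\bar y,\bar z$. Let $\alpha_1,\beta_1$ be the comparison angles of
 $\Delta_1$ at $x,y$, and let $\alpha_2,\gamma_2$ be those of $\Delta_2$ at
 $x,z$. Since $d(x,w)\leq\rho_K(\bar x,\bar w)$, we have $\beta_1\leq\beta$ and
 $\gamma_2\leq\gamma$. We also have $\alpha_1+\alpha_2\leq\alpha$. Otherwise,
 take the point $v\in M_K$ at distance $d(x,w)$ from $\bar x$ in the direction
 dividing $\alpha$ in the ratio $\alpha_1:\alpha_2$. The law of cosines gives
 $\rho_K(\bar y,v)\leq d(y,w)$ and $\rho_K(v,\bar z)\leq d(w,z)$, at least one
 inequality being strict. This contradicts
 $\rho_K(\bar y,\bar z)=d(y,w)+d(w,z)$.

 Let $\Omega_1$ be the set of points of $\bar\Delta$ which are seen from
 $\bar x$ within the angle $\alpha_1$ of the side $[\bar x,\bar y]$ and from
 $\bar y$ within the angle $\beta_1$ of this side. Then $\Omega_1$ is congruent
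 to $\bar\Delta_1$. (If $\bar\Delta_1$ is degenerate, then
 $\alpha_1=\beta_1=0$, because both are less than $\pi$.) Define $\Omega_2$ in
 the same way along $[\bar x,\bar z]$. Since $\alpha_1+\alpha_2\leq\alpha$,
 these two sets have disjoint interiors. This proves the first inequality
 in~\eqref{eq:area}.

 The remainder of $\bar\Delta$ is covered by three sectors of radius $D$ with
 vertices $\bar x,\bar y,\bar z$ and angles $\alpha-\alpha_1-\alpha_2$,
 $\beta-\beta_1$, $\gamma-\gamma_2$, respectively. We have
 \begin{align*}
  \alpha_1+\alpha_2\geq\angle_x(y,w)+\angle_x(w,z)\geq\angle_x(y,z),
 \end{align*}
 $\beta_1\geq\angle_y(x,z)$, and $\gamma_2\geq\angle_z(x,y)$. Hence the angles
 of the sectors add up to at most $\delta(\Delta)$, which proves the second
 inequality in~\eqref{eq:area}.

 Finally, the two angles at $w$ add up to at least $\pi$, and so
 $\Sigma(\Delta_1)+\Sigma(\Delta_2)\geq\Sigma(\Delta)+\pi$. By~\eqref{eq:GB},
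 this means that
 \begin{align*}
  \delta(\Delta_1)+\delta(\Delta_2)
  \leq\delta(\Delta)-K\bigl(A(\Delta)-A(\Delta_1)-A(\Delta_2)\bigr).
 \end{align*}
 Together with~\eqref{eq:area}, this gives~\eqref{eq:defect}.
\end{proof}

We say that $\Delta$ is narrow if, for some longest side, the opposite vertex
is within distance $D(\Delta)/20$ of that side. Otherwise we say that $\Delta$
is wide.

\begin{lemma}\label{lem:narrow}
 Let $\Delta$ be a narrow triangle and $D=D(\Delta)$. Then there exist
 triangles $\Delta_1,\Delta_2,\Delta_3$ such that $D(\Delta_i)\leq 11D/20$ for
 each $i$,
 \begin{align*}
  A(\Delta)\leq\sum_{i=1}^3A(\Delta_i)+3D^2\delta(\Delta),
  \quad\text{and}\quad
  \sum_{i=1}^3\delta(\Delta_i)\leq(1+3\abs{K}D^2)\delta(\Delta).
 \end{align*}
\end{lemma}

\begin{proof}
 Name the vertices so that $d(y,z)=D$ and $d(x,x_0)\leq D/20$ for some
 $x_0\in[y,w]$, where $w$ is the midpoint of $[y,z]$. Then $d(x,y)$ and
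 $d(x,w)$ are at most $11D/20$. Let $u$ be the midpoint of $[x,z]$. In a
 comparison triangle in $\S^2$, the points corresponding to $u$ and $w$ are the
 projections of the vectors $\bar x+\bar z$ and $\bar y+\bar z$ onto the closed
 unit ball of $\R^3$. Their Euclidean distance is therefore at most
 $\norm{\bar x-\bar y}$, and the $\CAT(1)$ inequality yields
 $d(u,w)\leq d(x,y)$.

 Hence the triangles with vertices $(x,y,w)$, $(w,x,u)$, and $(w,u,z)$ have all
 sides at most $11D/20$. They arise from $\Delta$ by two bisections. Since
 $\abs{K}D^2\leq 1$, two applications of Lemma~\ref{lem:bisect} give the
 required inequalities.
\end{proof}

The point of Lemma~\ref{lem:narrow} is that $3(11/20)^2<1$. Thus narrow
triangles carry no area in the limit of repeated subdivision.

\begin{lemma}\label{lem:wide}
 For each $\varepsilon\in(0,\varepsilon_0)$, there exists a wide triangle
 $\Delta$ in $X$ such that $D(\Delta)\leq\varepsilon$ and
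 $\delta(\Delta)<\varepsilon A(\Delta)$.
\end{lemma}

\begin{proof}
 Suppose, to the contrary, that $A\leq\delta/\varepsilon$ for all wide
 triangles with sides at most $\varepsilon$. Let $\Delta$ be any triangle with
 $D(\Delta)\leq\varepsilon$. Starting from $\mathcal T_0=\{\Delta\}$, define
 the family $\mathcal T_{k+1}$ by keeping the wide members of $\mathcal T_k$
 and replacing each narrow member with the three triangles given by
 Lemma~\ref{lem:narrow}. Members are counted with multiplicity.

 Put $q=11/20$. The family $\mathcal T_k$ has at most $3^k$ narrow members, and
 their sides are at most $q^k\varepsilon$. Since $\sum_{k\geq 0}q^{2k}<3/2$,
 Lemma~\ref{lem:narrow} implies that
 \begin{align*}
  \sum_{\Delta'\in\mathcal T_k}\delta(\Delta')
  \leq\exp\Bigl(\frac92\abs{K}\varepsilon^2\Bigr)\delta(\Delta)
  \leq 2\delta(\Delta)
 \end{align*}
 for all $k$, and hence
 \begin{align*}
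  A(\Delta)
  &\leq\sum_{\Delta'\in\mathcal T_k}A(\Delta')
   +\sum_{j=0}^{k-1}3q^{2j}\varepsilon^2\cdot 2\delta(\Delta)\\
  &\leq\frac{2\delta(\Delta)}{\varepsilon}+\pi(3q^2)^k\varepsilon^2
   +9\varepsilon^2\delta(\Delta).
 \end{align*}
 Letting $k\to\infty$, we obtain $\delta(\Delta)\geq\varepsilon A(\Delta)/11$.
 If the vertices of $\Delta$ are distinct, it follows from~\eqref{eq:GB} that
 \begin{align}\label{eq:improved}
  \Sigma(\Delta)\leq\pi+\Bigl(K-\frac{\varepsilon}{11}\Bigr)A(\Delta).
 \end{align}

 Put $\kappa=K-\varepsilon/22$ and let $A_\kappa(\Delta)$ be the area of the
 comparison triangle in $M_\kappa$. By L'Huilier's formula and its hyperbolic
 counterpart, the area of a triangle in a fixed model plane is $1+o(1)$ times
 the Euclidean area given by Heron's formula as its sides tend to zero,
 uniformly in its shape. Thus $A_\kappa(\Delta)=(1+o(1))A(\Delta)$ uniformly as
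 $D(\Delta)\to 0$. By~\eqref{eq:improved}, all sufficiently small triangles
 with distinct vertices satisfy
 $\Sigma(\Delta)\leq\pi+\kappa A_\kappa(\Delta)$. The right-hand side is the
 sum of the comparison angles in $M_\kappa$. Theorem~\ref{thm:alexandrov} now
 shows that $X$ is a $\CAT(\kappa)$ space, which contradicts $\kappa<K(X)$.
\end{proof}

We can now prove the structure theorem.

\begin{theorem}\label{thm:disc}
 Let $X$ be an admissible complete $\CAT(1)$ space such that $K=K(X)$ is
 finite. Then, for each $\varepsilon>0$, there exist $r\in(0,\varepsilon)$, a
 closed disc $B$ of radius $r$ in $M_K$, and a mapping $F\colon B\to X$ such
 that
 \begin{align*}
  \rho_K(u,v)-\varepsilon r^3\leq d(Fu,Fv)\leq\rho_K(u,v)
 \end{align*}
 for all $u,v\in B$.
\end{theorem}

\begin{proof}
 Take $\varepsilon'\in(0,\varepsilon_0)$ with
 $2\pi\cdot 10^6\varepsilon'\leq\varepsilon$. By Lemma~\ref{lem:wide}, there
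 exists a wide triangle $\Delta$ such that $D=D(\Delta)\leq\varepsilon'$ and
 $\delta=\delta(\Delta)\leq\pi\varepsilon'D^2$. Let $F\colon\bar\Delta\to X$ be
 the nonexpansive mapping given by Theorem~\ref{thm:reshetnyak} with
 $\kappa=K$.

 Let $p$ and $q$ be boundary points of $\bar\Delta$. We claim that
 \begin{align}\label{eq:boundary}
  d(Fp,Fq)\geq\rho_K(p,q)-2D\delta.
 \end{align}
 This is clear if they lie on one side. Otherwise, we may suppose that
 $p\in[\bar x,\bar y]$ and $q\in[\bar x,\bar z]$. The angle of $\bar\Delta$ at
 $\bar x$ exceeds $\angle_x(y,z)$ by at most $\delta$. Rotating $q$ about
 $\bar x$ toward $p$ through this difference moves it by at most $2D\delta$. Thus
 the hinge comparison gives~\eqref{eq:boundary}.

 Given distinct $u,v\in\bar\Delta$, extend $[u,v]$ to a segment whose endpoints
 $p,q$ lie on the boundary, with $p,u,v,q$ in this order. Since $F$ is
 nonexpansive, \eqref{eq:boundary} yields
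 \begin{align*}
  d(Fu,Fv)\geq d(Fp,Fq)-\rho_K(p,u)-\rho_K(v,q)\geq\rho_K(u,v)-2D\delta.
 \end{align*}
 Since $\Delta$ is wide, the $\CAT(K)$ inequality shows that the vertex of
 $\bar\Delta$ opposite a longest side is at distance at least $D/20$ from that
 side. Hence $\bar\Delta$ contains a closed disc $B$ of radius $r=D/100$. As
 $2D\delta\leq 2\pi\varepsilon'D^3\leq\varepsilon r^3$, the restriction of $F$
 to $B$ has the required property.
\end{proof}

\section{Products of metric projections}\label{sec:products}

In this section, we apply Theorem~\ref{thm:disc} to spaces which are not
Hadamard spaces. Projections in the Euclidean plane can fold an interval but
cannot stretch it. Positive curvature supplies the stretching: alternating
projections between two meridians of a sphere push points away from the
equator. We show that both operations can be carried out in $X$.

Let $X$ be an admissible complete $\CAT(1)$ space with $K(X)>0$. Multiplication
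of the metric by $\sqrt{K(X)}\leq 1$ preserves admissibility, segments, balls,
and metric projections. We may therefore suppose that
\begin{align}\label{eq:normalization}
 K(X)=1.
\end{align}
By Theorem~\ref{thm:disc}, there exist positive numbers $\varepsilon_n\to 0$
and $r_n\to 0$, discs $B_n\subset\S^2$ with center $(1,0,0)$ and radius $r_n$,
and nonexpansive mappings $F_n\colon B_n\to X$ which decrease distances by at
most $\varepsilon_nr_n^3$. Put $s_n=\varepsilon_n^{1/4}r_n$. Then $s_n\to 0$,
$r_n/s_n\to\infty$, and
\begin{align}\label{eq:F}
 \rho_1(u,v)-o(s_n^3)\leq d(F_nu,F_nv)\leq\rho_1(u,v)
\end{align}
uniformly on $B_n$. We often omit the index $n$; all asymptotic notation refers
to $n\to\infty$. For $(\xi,\eta)\in\R^2$, set
\begin{align*}
 e_n(\xi,\eta)=(\cos s\xi\cos s\eta,\ \cos s\xi\sin s\eta,\ \sin s\xi)
 \quad\text{and}\quad G_n=F_n\circ e_n.
\end{align*}
On each bounded subset of $\R^2$, the mapping $G_n$ is defined for large $n$
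and $d(G_nv,G_nv')/s_n\to\norm{v-v'}$.

Fix $L\geq 4$. For $j\in\{0,1\}$, let $\sigma_j\colon[-L,L]\to X$ be the
geodesic of constant speed from $G_n(-L,j)$ to $G_n(L,j)$. We denote its image
by $I_j$ and the metric projection onto $I_j$ by $P_j$. Since
$e_n(\,\cdot\,,j)$ is a geodesic of speed $s$, it follows from~\eqref{eq:F}
that the speed of $\sigma_j$ is $\nu_js$, where
\begin{align}\label{eq:speed}
 0\leq 1-\nu_j=o(s^2).
\end{align}
The segments $I_j$ need not lie in the image of $F_n$. Nevertheless, we can
determine the projections between them accurately.

\begin{lemma}\label{lem:meridians}
 Uniformly for $\xi,\zeta\in[-L,L]$,
 \begin{align}\label{eq:meridians}
  \cos d\bigl(\sigma_0(\xi),\sigma_1(\zeta)\bigr)
  =\cos s\cos s\xi\cos s\zeta+\sin s\xi\sin s\zeta+o(s^4).
 \end{align}
 Further, uniformly for $\abs{\xi}\leq L-2$ and $j\in\{0,1\}$,
 \begin{align}\label{eq:expansion}
  P_{1-j}\sigma_j(\xi)
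  =\sigma_{1-j}\Bigl(\Bigl(1+\frac{s^2}{2}\Bigr)\xi+o(s^2)\Bigr).
 \end{align}
\end{lemma}

\begin{proof}
 The main term in~\eqref{eq:meridians} is $\ip{e(\xi,0)}{e(\zeta,1)}$. The
 derivative of $\sin tl/\sin l$ with respect to $l$ is $O(l)$, uniformly for
 $t\in[0,1]$. By~\eqref{eq:speed}, replacing $l=2L\nu_js$ with $2Ls$ therefore
 changes the coefficients in~\eqref{eq:cos} by $o(s^4)$. Since $F$ is
 nonexpansive and~\eqref{eq:cos} is an equality in $\S^2$, we obtain
 \begin{align}\label{eq:one-sided}
  \cos d\bigl(\sigma_j(\xi),Fv\bigr)\geq\ip{e(\xi,j)}{v}-o(s^4)
 \end{align}
 uniformly for $\abs{\xi}\leq L$ and $v\in B_n$. Apply~\eqref{eq:cos} once
 more, along $\sigma_1$ with $z=\sigma_0(\xi)$, and use~\eqref{eq:one-sided}
 with $j=0$ and $v=e(\pm L,1)$. This gives the inequality ``$\geq$''
 in~\eqref{eq:meridians}.

 To prove the opposite inequality, extend the spherical segment from $e(\xi,0)$
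 to $e(\zeta,1)$ by the length $s$ beyond each endpoint, and call the new
 endpoints $v$ and $v'$, respectively. They lie in $B_n$ for large $n$.
 By~\eqref{eq:one-sided}, both $d(\sigma_0(\xi),Fv)$ and
 $d(\sigma_1(\zeta),Fv')$ are at most $s+o(s^3)$. Hence~\eqref{eq:F} gives
 \begin{align*}
  d\bigl(\sigma_0(\xi),\sigma_1(\zeta)\bigr)
  \geq d(Fv,Fv')-2s-o(s^3)
  \geq\rho_1\bigl(e(\xi,0),e(\zeta,1)\bigr)-o(s^3).
 \end{align*}
 Since these distances are $O(s)$, the proof of~\eqref{eq:meridians} is
 complete.

 We turn to~\eqref{eq:expansion}. By symmetry, we may take $j=0$. Fix $\xi$
 with $\abs{\xi}\leq L-2$, and let $g(\zeta)$ and $\bar g(\zeta)$ be the
 left-hand side and the main term of~\eqref{eq:meridians}, respectively. We can
 write $\bar g(\zeta)=R(\xi)\cos s(\zeta-\zeta^*)$, where
 \begin{align}\label{eq:R}
  R(\xi)=\sqrt{1-\sin^2s\cos^2s\xi}
 \end{align}
 and
 \begin{align*}
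  \zeta^*=\frac1s\arctan\frac{\tan s\xi}{\cos s}
  =\Bigl(1+\frac{s^2}{2}\Bigr)\xi+O(s^4).
 \end{align*}
 The function $\varphi=g-\bar g$ is $o(s^4)$ on $[-L,L]$. We next show that its
 slope is equally small away from the endpoints. If $\zeta\pm k\in[-L,L]$, then
 \eqref{eq:cos} with $t=1/2$ gives
 $g(\zeta-k)+g(\zeta+k)\leq 2g(\zeta)\cos\nu_1sk$, whereas
 $\bar g(\zeta-k)+\bar g(\zeta+k)=2\bar g(\zeta)\cos sk$. Thus
 \begin{align*}
  &\varphi(\zeta-k)+\varphi(\zeta+k)-2\varphi(\zeta)\\
  &\quad\leq 2(\cos\nu_1sk-\cos sk)g(\zeta)-2(1-\cos sk)\varphi(\zeta)
  \leq ck^2,
 \end{align*}
 where $c=s^2(1-\nu_1^2+\sup\abs{\varphi})=o(s^4)$. It follows that the
 continuous function $\varphi(\zeta)-c\zeta^2/2$ is concave. It is $o(s^4)$ on
 $[-L,L]$, and so its Lipschitz constant on $[-L+1,L-1]$ is $o(s^4)$. The same
 is then true of $\varphi$.

 Write $P_1\sigma_0(\xi)=\sigma_1(\zeta')$. Since $\zeta'$ maximizes $g$, we
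 have, for large $n$,
 \begin{align*}
  \frac{s^2}{4}(\zeta'-\zeta^*)^2\leq\bar g(\zeta^*)-\bar g(\zeta')
  \leq\varphi(\zeta')-\varphi(\zeta^*).
 \end{align*}
 The bound on $\varphi$ first shows that $\zeta'-\zeta^*=o(s)$, so that both
 numbers lie in $[-L+1,L-1]$. The bound on its Lipschitz constant then shows
 that $\zeta'-\zeta^*=o(s^2)$. All the estimates are uniform in $\xi$.
\end{proof}

For a sequence $\{x_n\}$ in $X$ and $v\in\R^2$, we write $x_n\tends v$ if
$d(x_n,G_nv)=o(s_n)$. If $x_n\tends v$ and $x_n'\tends v'$, then
$d(x_n,x_n')/s_n\to\norm{v-v'}$. With a segment $C=[a,b]$ in $\R^2$ we
associate the segments $C_n=[G_na,G_nb]$. With a closed disc $C$ of center $a$
and radius $r>0$ we associate the balls $C_n=S_{rs_n}[G_na]$.

\begin{lemma}\label{lem:limit}
 Suppose that $x_n\tends v$. Then the following hold.
 \begin{enumerate}
  \item[(i)] If $C$ is a segment or a closed disc in $\R^2$, then
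   $P_{C_n}x_n\tends P_Cv$;
  \item[(ii)] if $v=(\xi,0)$, $\lambda\geq 1$, $\lambda\abs{\xi}\leq L-3$, and
   $N_n=\lfloor s_n^{-2}\log\lambda\rfloor$, then
   $(P_0P_1)^{N_n}P_0x_n\tends(\lambda\xi,0)$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 We first observe that if $a_n\tends a$, $b_n\tends b$, and $t_n\to t$ in
 $[0,1]$, then
 \begin{align}\label{eq:convex-limit}
  m_n=(1-t_n)a_n\oplus t_nb_n\tends(1-t)a+tb.
 \end{align}
 In fact, put $z_n=G_n((1-t)a+tb)$. Taylor expansion of~\eqref{eq:cos} gives
 \begin{align*}
  d(m_n,z_n)^2&\leq(1-t_n)d(a_n,z_n)^2+t_nd(b_n,z_n)^2\\
  &\quad-t_n(1-t_n)d(a_n,b_n)^2+O(s_n^4),
 \end{align*}
 and the right-hand side divided by $s_n^2$ tends to zero. In particular, for
 $\xi_n,\xi\in[-L,L]$, we have $\sigma_0(\xi_n)\tends(\xi,0)$ if and only if
 $\xi_n\to\xi$.

 Let us prove~(i). If $C$ is a disc, then $P_{C_n}x_n$ is the point of
 $[G_na,x_n]$ at distance $\min\{rs_n,d(G_na,x_n)\}$ from $G_na$,
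 and~\eqref{eq:convex-limit} applies. If $C=[a,b]$, write
 $P_{C_n}x_n=(1-t_n)G_na\oplus t_nG_nb$. Along any subsequence on which
 $t_n\to t$, the minimizing property of $P_{C_n}x_n$
 and~\eqref{eq:convex-limit} show that $(1-t)a+tb$ is at least as close to $v$
 as any other point of $C$. Hence this point is $P_Cv$, and~(i) follows.

 Under the assumptions of~(ii), part~(i) gives $P_0x_n=\sigma_0(\xi_n)$ with
 $\xi_n\to\xi$. By~\eqref{eq:expansion}, there exist $\theta_n\to 0$ such that
 each further projection multiplies the parameter by $1+s_n^2/2$ up to an error
 of at most $\theta_ns_n^2$, provided that the parameter lies in $[-L+2,L-2]$.
 We have $(1+s_n^2/2)^{2N_n}\leq\lambda$. By induction, for large $n$ and all
 $k\leq 2N_n$, the parameter after $k$ projections lies in this interval and
 differs from $(1+s_n^2/2)^k\xi_n$ by at most
 \begin{align*}
  \lambda k\theta_ns_n^2\leq 2\lambda\theta_n\log\lambda.
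 \end{align*}
 Since $(1+s_n^2/2)^{2N_n}\to\lambda$, we obtain~(ii).
\end{proof}

It remains to see what can be done in the Euclidean plane once dilations are
available. We identify $\R$ with $\R\times\{0\}$ and consider the line and the
strip
\begin{align*}
 \Lambda=\{(t,-3t):t\in\R\}
 \quad\text{and}\quad
 V=\{(\xi,\eta)\in\R^2:1\leq\xi-\eta\leq 2\}.
\end{align*}
Put $\chi(\xi)=\min\{\max\{\xi,1\},2\}$. For $\xi\in\R$, we have
$P_V\xi=(\xi+\chi(\xi),\xi-\chi(\xi))/2$ and hence
\begin{align}\label{eq:generators}
 P_\R P_\Lambda\xi=\frac{\xi}{10},\quad
 P_\R P_V\xi=\frac{\xi+\chi(\xi)}{2},\quad
 P_\R P_\Lambda P_V\xi=\frac{2\chi(\xi)-\xi}{10}.
\end{align}
The idea of factoring piecewise linear functions into simple folds, which is
used in the next proof, is classical; compare~\cite{JR}.

\begin{lemma}\label{lem:dense}
 The finite compositions of the three functions in~\eqref{eq:generators} and
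 the dilations $\xi\mapsto\lambda\xi$ with $\lambda\geq 1$ are dense in the
 space of continuous real functions on $\R$ with respect to locally uniform
 convergence.
\end{lemma}

\begin{proof}
 Let $\mathcal G$ be the closure of the set of these compositions. It is closed
 under composition and contains $\xi\mapsto\lambda\xi$ for all $\lambda>0$.
 Hence it contains
 \begin{align*}
  p_\lambda(\xi)=\xi+\lambda\chi(\xi/\lambda)
  \quad\text{and}\quad
  q_\lambda(\xi)=2\lambda\chi(\xi/\lambda)-\xi
 \end{align*}
 for all $\lambda>0$. Letting $\lambda\to 0$ in $q_\lambda$, we find that
 $\xi\mapsto-\xi$ belongs to $\mathcal G$. If $b\in\R$ and $\lambda>\abs{b}$,
 then $p_{\lambda+b}(-p_\lambda(\xi))=b-\xi$ for $\abs{\xi}\leq\lambda$. Thus
 $\mathcal G$ contains all nonconstant affine functions.

 Composing $p_1$ and $-q_1$ with affine functions, we see that $\mathcal G$
 contains every continuous function with slope $1$ outside a bounded interval
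 and with constant slope $2$ or $-1$ on that interval. The functions of the
 second kind give $\xi\mapsto\abs{\xi}$ as a limit. Compositions of affine
 functions and functions of the first kind give, on any compact interval, all
 continuous piecewise linear functions whose slopes are integral powers of $2$.
 Such functions interpolate any strictly increasing finite data, since a
 positive number is a convex combination of two powers of $2$. Therefore
 $\mathcal G$ contains all homeomorphisms of $\R$.

 It suffices to show that $\mathcal G$ contains each continuous piecewise
 linear function $g$ on $\R$ with finitely many pieces, none of which is
 constant. We use induction on the number $m$ of turning points of $g$. If
 $m\leq 2$, write $g=h\circ\psi$ with the homeomorphism
 $\psi(\xi)=\int_0^\xi\abs{g'(t)}\,dt$. Then $h$ has slopes $\pm 1$ and at most
 two turning points, and so $h$ and $g$ belong to $\mathcal G$.

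 Let $m\geq 3$. Choose consecutive turning points $a<b$ for which
 $\abs{g(a)-g(b)}$ is smallest. Then there exist $a'<a$ and $b'>b$ such that
 $g$ is monotone on $[a',a]$ and on $[b,b']$, $g(a')=g(b)$, and $g(b')=g(a)$.
 Let $\tilde g$ be the continuous function which is affine on $[a',b']$ and
 agrees with $g$ elsewhere. Let $h$ be equal to
 $(\tilde g|_{[a',b']})^{-1}\circ g$ on $[a',b']$ and to the identity
 elsewhere. Then $g=\tilde g\circ h$, where $\tilde g$ has $m-2$ turning points
 and $h$ has two. This completes the induction.
\end{proof}

Combining the last two lemmas, we obtain the following theorem.

\begin{theorem}\label{thm:universal}
 Let $X$ be an admissible complete $\CAT(1)$ space which is not an Hadamard
 space, $g$ a continuous mapping of $[0,1]$ into itself, and $\varepsilon>0$.
 Then there exist three geodesic segments and two closed balls in $X$ whose
 union has diameter less than $\varepsilon$, a finite product $T$ of the metric
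 projections onto these five sets, with repetitions allowed, and a nonconstant
 geodesic $c\colon[0,1]\to X$ of constant speed such that $T$ maps $c([0,1])$
 into itself and
 \begin{align*}
  \abs{c^{-1}\bigl(Tc(t)\bigr)-g(t)}<\varepsilon
 \end{align*}
 for all $t\in[0,1]$.
\end{theorem}

\begin{proof}
 We may suppose that~\eqref{eq:normalization} holds. After changing $g$
 slightly and decreasing $\varepsilon$, we may also suppose that $g$ takes its
 values in $[\varepsilon,1-\varepsilon]$. By Lemma~\ref{lem:dense}, some finite
 composition of dilations and of the functions in~\eqref{eq:generators} is
 within $\varepsilon/3$ of $g$ on $[0,1]$.

 The projection $P_V$ is the product of the projections onto the two
 half-planes whose intersection is $V$. The projection onto a half-plane is the
 locally uniform limit of the projections onto the discs which touch its
 boundary from inside at a fixed point, as their radii tend to infinity. Hence
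 we can replace $P_V$ throughout our composition by the product of the
 projections onto two fixed discs so that the resulting continuous function $h$
 is within $2\varepsilon/3$ of $g$ on $[0,1]$.

 Choose $L\geq 4$ so large that all points which occur in the evaluation of $h$
 on $[0,1]$ have norm at most $L-3$. We can then replace the lines $\R$ and
 $\Lambda$ by their segments of length $2L$ centered at the origin without
 changing $h$ on $[0,1]$. The segment in $X$ associated with the first of them
 is $I_0$.

 In the composition defining $h$, replace each projection $P_C$ by $P_{C_n}$
 and each dilation by the corresponding product in~(ii) of
 Lemma~\ref{lem:limit}. The result is a product $T_n$ of projections onto
 $I_0$, $I_1$, one more segment, and two balls. The union of these sets has
 diameter $O(s_n)$, and $T_n$ takes its values in $I_0$. If $\xi_n\to\xi$ in
 $[0,1]$, then Lemma~\ref{lem:limit} gives
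 $T_n\sigma_0(\xi_n)\tends(h(\xi),0)$, that is,
 \begin{align*}
  \sigma_0^{-1}\bigl(T_n\sigma_0(\xi_n)\bigr)\to h(\xi).
 \end{align*}
 By the compactness of $[0,1]$, the functions $\sigma_0^{-1}T_n\sigma_0$
 converge to $h$ uniformly on $[0,1]$. For large $n$, they are within
 $\varepsilon$ of $g$ and hence map $[0,1]$ into itself. Thus $T=T_n$ and
 $c=\sigma_0|_{[0,1]}$ have the required properties.
\end{proof}

We next characterize the spaces in which this phenomenon does not occur.

\begin{theorem}\label{thm:char}
 Let $X$ be an admissible complete $\CAT(1)$ space. Then the following are
 equivalent, where all projections are taken with respect to the metric $d$.
 \begin{enumerate}
  \item[(i)] $X$ is an Hadamard space;
  \item[(ii)] $P_I$ is nonexpansive for each geodesic segment $I$;
  \item[(iii)] there exists a metric on $X$ which induces the topology of $X$
   and with respect to which $P_I$ is nonexpansive for each geodesic segment
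   $I$;
  \item[(iv)] if $I$ and $J$ are geodesic segments and $P_IP_Jx=x$, then
   $\dist(x,J)=\dist(I,J)$;
  \item[(v)] the set $\{x\in X:\dist(x,J)\leq r\}$ is convex for each geodesic
   segment $J$ and each $r>0$;
  \item[(vi)] if a finite product of metric projections onto nonempty closed
   convex sets maps a geodesic segment into itself, then it has no point of
   least period three on this segment.
 \end{enumerate}
\end{theorem}

\begin{proof}
 Suppose that~(i) holds. Then metric projections are nonexpansive and the
 distance from a closed convex set is a convex function; see
 \cite[Proposition~II.2.4 and Corollary~II.2.5]{BH}. This gives (ii), (iii),
 and~(v). An orbit of period three of a nonexpansive mapping consists of three
 equidistant points, which cannot lie on a segment. Thus~(vi) holds.
 Property~(iv) is known in this case, and we recall the argument. Put $y=P_Jx$
 and take $x'\in I$ and $y'\in J$. The Pythagorean inequality for projections
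 and the quadrilateral inequality in Hadamard spaces~\cite{Bacak} give
 \begin{align*}
  2d(x,y)^2+d(x,x')^2+d(y,y')^2
  &\leq d(y,x')^2+d(x,y')^2\\
  &\leq d(x,y)^2+d(x',y')^2+d(x,x')^2+d(y,y')^2,
 \end{align*}
 and hence $d(x,y)\leq d(x',y')$.

 Conversely, suppose that~(i) fails. We show that all the other conditions
 fail. We may assume~\eqref{eq:normalization}. Take $L=4$, fix a sufficiently
 large $n$, and put $I=\sigma_0([-1,1])$ and $J=I_1$. By~\eqref{eq:expansion},
 the continuous function $f=\sigma_0^{-1}P_0P_1\sigma_0$ satisfies
 $f(\xi)=(1+s^2)\xi+o(s^2)$ on $[-1,1]$. Hence
 \begin{align}\label{eq:outward}
  f(\xi)>\xi\quad\text{and}\quad f(-\xi)<-\xi
 \end{align}
 for all $\xi\in[1/2,1]$. Since $\cos d(\,\cdot\,,z)$ is concave along $I_0$
 for each $z\in X$, we have
 \begin{align*}
  P_IP_J\sigma_0(\xi)=\sigma_0\bigl(\min\{\max\{f(\xi),-1\},1\}\bigr).
 \end{align*}
 By~\eqref{eq:outward}, the restriction of $P_IP_J$ to $I$ fixes both endpoints
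 and is constant near each of them. It is thus a surjection of $I$ onto itself
 which is not injective. On the other hand, a nonexpansive surjection of a
 compact metric space onto itself is an isometry
 \cite[Theorem~1.6.15]{BBI}. Therefore (iii) and~(ii) fail.

 By~\eqref{eq:meridians} and~\eqref{eq:R}, we have
 \begin{align*}
  \cos\dist\bigl(\sigma_0(\xi),J\bigr)=R(\xi)+o(s^4)
  =\cos s+\frac{s^4\xi^2}{2}+o(s^4)
 \end{align*}
 uniformly for $\abs{\xi}\leq 1$. Thus each $\sigma_0(\xi)$ with
 $\abs{\xi}\leq 1/2$ is farther from $J$ than both endpoints of $I$, and so~(v)
 fails. By~\eqref{eq:outward}, one of these points is fixed by $P_IP_J$, and
 so~(iv) fails as well.

 Finally, apply Theorem~\ref{thm:universal} with $\varepsilon=1/4$ to a
 function $g$ such that $g(1/4)=g(3/4)=0$ and $g(1/2)=1$, and put
 $h=c^{-1}Tc$. The images of $U_1=[1/4,1/2]$ and $U_2=[1/2,3/4]$ under $h$ both
 contain $U_1\cup U_2$. By the usual covering argument for interval
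 mappings~\cite{BC}, there exists $t\in U_1$ such that $h(t),h^2(t)\in U_2$ and
 $h^3(t)=t$. If $t$ were fixed, then $t=1/2$, which is impossible because
 $h(1/2)>3/4$. Hence $c(t)$ has least period three and~(vi) fails.
\end{proof}

\begin{remark}
 The intervals $U_1$ and $U_2$ form a horseshoe. Hence the product $T$ in the
 last paragraph has periodic points of all periods and positive topological
 entropy on $c([0,1])$; see~\cite{BC}. By contrast, the iterates of a single
 firmly vicinal mapping with a fixed point are $\Delta$-convergent
 \cite[Theorem~4.5]{Kohsaka}.
\end{remark}

\begin{remark}
 Conditions (ii) and~(iv) are the two properties studied in~\cite{KR},
 restricted to segments, and~(v) is the global form of Pedersen's notion of
 nonpositive curvature. For Riemannian manifolds, the local versions of these
 conditions are known to be equivalent to nonpositive sectional curvature;
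 see~\cite{KR}.
\end{remark}

\section{Nonexistence of approximate fixed points}\label{sec:afp}

The products in Theorem~\ref{thm:universal} have fixed points, since they leave
a segment invariant. In this section, we show that the existence of fixed
points can also be lost under composition. The unit sphere $S_H$ of a real
Hilbert space $H$ carries the metric $d(x,y)=\arccos\ip{x}{y}$. A closed ball
of radius less than $\pi/4$ in $S_H$ is a complete $\CAT(1)$ space of diameter
less than $\pi/2$. Each firmly vicinal self-mapping of it therefore has a fixed
point \cite[Corollary~4.3]{Kohsaka}.

\begin{theorem}\label{thm:afp}
 Let $H$ be an infinite dimensional real Hilbert space and $X$ a closed ball of
 radius $r\in(0,\pi/4)$ in $S_H$. Then there exist nonempty closed convex
 subsets $C$, $Q$, and $Z$ of $X$ such that
 \begin{align*}
  \inf_{x\in X}d(P_ZP_QP_Cx,x)>0.
 \end{align*}
\end{theorem}

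\begin{proof}
 Write $H=E\oplus E\oplus\R$ so that the center $p$ of $X$ lies in the first
 summand, with which we identify $E$. Put $\theta=r/2$, $\alpha=\cos\theta$,
 $\beta=\sin\theta$, and
 \begin{align*}
  Z=\{z\in S_E:\ip{z}{p}\geq\alpha\}.
 \end{align*}
 Let $B$ be the closed ball of radius $\beta$ about the origin in the
 orthogonal complement of $p$ in $E$. The mapping
 $j(v)=v+(1-\norm{v}^2)^{1/2}p$ is a bijection of $B$ onto $Z$. Its inverse is
 nonexpansive in norm, and its derivative $j'$ is bounded and Lipschitzian on
 $B$. Take $g\colon B\to B$ as in Theorem~\ref{thm:LS} and, for $t\in(0,1)$,
 define $\varphi\colon Z\to Z$ by $\varphi(j(v))=j((1-t)v+tg(v))$. Then
 \begin{align}\label{eq:displacement}
  m=\inf_{z\in Z}\norm{\varphi(z)-z}>0.
 \end{align}
 The formula
 \begin{align*}
  \varphi(j(v))-j(v)=t\int_0^1j'\bigl(v+\tau t(g(v)-v)\bigr)(g(v)-v)\,d\tau
 \end{align*}
 shows that the supremum norm and the Lipschitz constant of
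 $z\mapsto\varphi(z)-z$ are $O(t)$. We fix $t$ so small that, for
 $a(z)=\alpha^2\beta^{-2}(\varphi(z)-z)$, both quantities are at most $1/2$.
 Then
 \begin{align*}
  u(z)=\Bigl(a(z),\sqrt{1-\norm{a(z)}^2}\Bigr)
 \end{align*}
 defines a mapping of $Z$ into the unit sphere of $E\oplus\R$ which is
 nonexpansive in norm. Hence $\ip{u(z)}{u(z')}\geq\ip{z}{z'}$ for all
 $z,z'\in Z$.

 Put $y(z)=(\alpha z,\beta u(z))$. Since $d(z,y(z))=\theta$, this point lies in
 $X$. The sets
 \begin{align*}
  C&=\{x\in X:\ip{z-\alpha y(z)}{x}\leq 0\text{ for all }z\in Z\},\\
  Q&=\{(\alpha v,\beta v,0):v\in Z\}
 \end{align*}
 are closed convex subsets of $X$. For all $z,z'\in Z$, we have
 \begin{align*}
  \ip{z-\alpha y(z)}{y(z')}
  =\alpha\beta^2\bigl(\ip{z}{z'}-\ip{u(z)}{u(z')}\bigr)\leq 0,
 \end{align*}
 and so $y(Z)\subset C$. Let $z\in Z$. Each $x\in C$ satisfies
 $\ip{z}{x}\leq\alpha\ip{y(z)}{x}\leq\alpha=\ip{z}{y(z)}$, and hence
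 $P_Cz=y(z)$. Further,
 \begin{align*}
  \ip{y(z)}{(\alpha v,\beta v,0)}=\ip{\alpha^2z+\beta^2a(z)}{v}
  =\alpha^2\ip{\varphi(z)}{v}
 \end{align*}
 is maximal over $v\in Z$ at $v=\varphi(z)$. Thus
 $P_Qy(z)=(\alpha\varphi(z),\beta\varphi(z),0)$, and the projection of this
 point onto $Z$ is $\varphi(z)$.

 Consequently, $T=P_ZP_QP_C$ coincides with $\varphi$ on $Z$. By
 Lemma~\ref{lem:lipschitz}, $T$ has a Lipschitz constant $M>0$. Since
 $T(X)\subset Z$, it follows from~\eqref{eq:displacement} that
 $m\leq d(T^2x,Tx)\leq Md(Tx,x)$ for all $x\in X$.
\end{proof}

\begin{remark}
 Two sets do not suffice. Let $A$ and $B$ be nonempty closed convex subsets of
 an admissible complete $\CAT(1)$ space, $x_1\in A$, $y_n=P_Bx_n$, and
 $x_{n+1}=P_Ay_n$. Since
 $d(x_{n+1},y_{n+1})\leq d(x_{n+1},y_n)\leq d(x_n,y_n)$, the last two
 distances have a common limit less than $\pi/2$. By~\eqref{eq:pythagoras},
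 \begin{align*}
  \cos d(x_{n+1},x_n)\geq\frac{\cos d(x_n,y_n)}{\cos d(x_{n+1},y_n)}\to 1.
 \end{align*}
\end{remark}

\section{Consequences in $\CAT(\kappa)$ spaces with $\kappa>0$}
\label{sec:kappa}

Theorem~\ref{thm:universal} is local in nature, and so it also applies to
spaces of arbitrary diameter.

\begin{corollary}\label{cor:local}
 Let $\kappa>0$, let $X$ be a complete $\CAT(\kappa)$ space, and let $Y$ be a
 closed ball in $X$ of radius less than $\pi/(4\sqrt{\kappa})$. Then either $Y$
 is an Hadamard space, or the conclusion of Theorem~\ref{thm:universal} holds
 in $Y$ for each continuous mapping $g$ of $[0,1]$ into itself and each
 $\varepsilon>0$.
\end{corollary}

\begin{proof}
 The ball $Y$ is convex, and hence $(Y,\sqrt{\kappa}d)$ is an admissible
 complete $\CAT(1)$ space. Thus Theorem~\ref{thm:universal} applies.
\end{proof}

Finally, the projections onto segments determine the value of $K(X)$ whenever
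it is positive. As in~\cite{Kohsaka}, a mapping is called firmly
$\kappa$-vicinal if it is firmly vicinal with respect to the metric
$\sqrt{\kappa}d$. The equivalence of (i) and~(ii) below is closely related to
the Pythagorean criterion studied in~\cite{SSW}.

\begin{corollary}\label{cor:kappa}
 Let $X$ be an admissible complete $\CAT(1)$ space and $0<\kappa\leq 1$. Then
 the following are equivalent.
 \begin{enumerate}
  \item[(i)] $X$ is a $\CAT(\kappa)$ space;
  \item[(ii)] the metric projection onto each geodesic segment is firmly
   $\kappa$-vicinal;
  \item[(iii)] the metric projection onto each geodesic segment
   satisfies~\eqref{eq:lipschitz} with $\sqrt{\kappa}d$ in place of $d$.
 \end{enumerate}
\end{corollary}

\begin{proof}
 If~(i) holds, then $(X,\sqrt{\kappa}d)$ is an admissible complete $\CAT(1)$
 space, and (ii) and~(iii) follow from Section~\ref{sec:pre}. Suppose that
 $K(X)>\kappa$. After rescaling, we may assume that $K(X)=1$ and
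 $0<\kappa<1$. We use Lemma~\ref{lem:meridians} with $L=4$.

 For $x=\sigma_0(0)$ and $y=\sigma_1(1)$, both $d(P_1x,x)$ and $d(P_1x,y)$ are
 $s+o(s^3)$. Moreover, $\cos d(x,y)=\cos^2s+o(s^4)$, and so
 $d(x,y)^2=2s^2-s^4/3+o(s^4)$. Hence
 \begin{align*}
  \cos\sqrt{\kappa}d(x,y)-\cos\sqrt{\kappa}d(P_1x,x)\cos\sqrt{\kappa}d(P_1x,y)
  =\frac{\kappa(1-\kappa)}{6}s^4+o(s^4).
 \end{align*}
 For large $n$, this violates~\eqref{eq:pythagoras} for the metric
 $\sqrt{\kappa}d$. Thus~(ii) fails.

 For $x=\sigma_0(-1)$ and $y=\sigma_0(1)$, both $d(P_1x,x)$ and $d(P_1y,y)$ are
 $s+o(s)$, while $d(P_1x,P_1y)/d(x,y)=1+s^2/2+o(s^2)$. The quotient of the
 left-hand side by the right-hand side of the inequality in~(iii) is therefore
 $1+(1-\kappa)s^2/2+o(s^2)$. Thus~(iii) fails as well.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABN}
A.~D. Aleksandrov, V.~N. Berestovskii, and I.~G. Nikolaev,
\emph{Generalized Riemannian spaces},
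Russian Math. Surveys \textbf{41} (1986), no.~3, 1--54.

\bibitem{AKP}
S.~Alexander, V.~Kapovitch, and A.~Petrunin,
\emph{Alexandrov geometry: foundations},
Amer. Math. Soc., Providence, RI, 2024; arXiv:1903.08539.

\bibitem{Alexandrov}
A.~D. Alexandrow,
\emph{\"Uber eine Verallgemeinerung der Riemannschen Geometrie},
Schr. Forschungsinst. Math. \textbf{1} (1957), 33--84.

\bibitem{Bacak}
M.~Ba\v{c}\'ak,
\emph{Convex analysis and optimization in Hadamard spaces},
De Gruyter, Berlin, 2014.

\bibitem{BLL}
A.~B\"erd\"ellima, F.~Lauster, and D.~R. Luke,
\emph{$\alpha$-firmly nonexpansive operators on metric spaces},
arXiv:2104.11302.

\bibitem{BC}
L.~S. Block and W.~A. Coppel,
\emph{Dynamics in one dimension},
Lecture Notes in Math., vol.~1513, Springer, Berlin, 1992.

\bibitem{BH}
M.~R. Bridson and A.~Haefliger,
\emph{Metric spaces of non-positive curvature},
Springer, Berlin, 1999.

\bibitem{BBI}
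D.~Burago, Yu.~Burago, and S.~Ivanov,
\emph{A course in metric geometry},
Amer. Math. Soc., Providence, RI, 2001.

\bibitem{ET}
R.~Esp\'{\i}nola Garc\'{\i}a and D.~Tingley,
\emph{Uniformly Lipschitzian mappings on $\CAT(\kappa)$ spaces via the
Euclidean cone}, arXiv:2612.17037.

\bibitem{JR}
R.~F. Jolly and J.~T. Rogers, Jr.,
\emph{Inverse limit spaces defined by only finitely many distinct bonding
maps}, Fund. Math. \textbf{68} (1970), 117--120.

\bibitem{Kell}
M.~Kell,
\emph{Symmetric orthogonality and non-expansive projections in metric spaces},
arXiv:1604.01993.

\bibitem{KK}
Y.~Kimura and F.~Kohsaka,
\emph{Spherical nonspreadingness of resolvents of convex functions in geodesic
spaces}, J. Fixed Point Theory Appl. \textbf{18} (2016), 93--115.

\bibitem{Kohsaka}
F.~Kohsaka,
\emph{Existence and approximation of fixed points of vicinal mappings in
geodesic spaces}, arXiv:1704.05704.

\bibitem{KR}
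A.~Krist\'aly and D.~Repov\v{s},
\emph{Metric projections versus non-positive curvature},
Differential Geom. Appl. \textbf{31} (2013), 602--610; arXiv:1602.04178.

\bibitem{LL}
F.~Lauster and D.~R. Luke,
\emph{Convergence of proximal splitting algorithms in $\CAT(\kappa)$ spaces and
beyond}, arXiv:2105.05691.

\bibitem{LS}
P.~K. Lin and Y.~Sternfeld,
\emph{Convex sets with the Lipschitz fixed point property are compact},
Proc. Amer. Math. Soc. \textbf{93} (1985), 633--639.

\bibitem{LP}
A.~Lytchak and A.~Petrunin,
\emph{Cyclic projections in Hadamard spaces}, arXiv:2104.09026.

\bibitem{Reshetnyak}
Yu.~G. Reshetnyak,
\emph{Inextensible mappings in a space of curvature no greater than $K$},
Siberian Math. J. \textbf{9} (1968), 683--689.

\bibitem{SSW}
X.~Su, H.~Sun, and Y.~Wang,
\emph{Pythagorean theorem \& curvature with lower or upper bound},
arXiv:1911.01019.

\end{thebibliography}
\end{document}
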